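\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ac}{A\c{c}{\i}kme\c{s}e}
\allowdisplaybreaks

\title{Lossless convexification of optimal control problems with
semi-continuous inputs without normality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that linear optimal control problems with semi-continuous
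input norms and a limit on the number of active inputs can be solved exactly by
convex optimization, even when they are degenerate. Earlier guarantees for this
class require observability, normality and transversality conditions. We remove
all of them by minimizing a weighted activation time over the relaxed optimal
set. For time-invariant dynamics, one explicit exponential weight works for all
boundary data and gives a unique optimal schedule with an explicit bound on the
number of switches. For measurable time-varying dynamics with $n$ states,
almost every polynomial weight of degree $n$ works, and this degree is sharp.
Exactness persists under state constraints that are active on a null set of
times. For a fixed final time and time-invariant dynamics, we also give an
algorithm that meets the input constraints exactly and whose running time is
polynomial in the number of digits of accuracy.
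\end{abstract}

\section{Introduction}

We give a convex method that is exact for a class of mixed-integer optimal
control problems, including its degenerate instances. The integer structure
comes from actuators that are either off or run between two positive levels.

\begin{definition}
A scalar is \emph{semi-continuous} if its admissible values are zero and the
points of an interval $[\rho_1,\rho_2]$, where $0<\rho_1\le\rho_2$.
\end{definition}

The systems of interest have $M$ inputs with semi-continuous norms. Each input
points into its own cone, and at most $K$ are on at once. A spacecraft thruster
cluster is the standard example.

Lossless convexification replaces a non-convex problem by a convex one and
proves that the solutions of the latter solve the former. It was developed for
a single input with a norm lower bound \cite{AP07,AB11}. Malyuta, Szmuk and
\Ac{} extended it to the present class under four conditions
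\cite[Theorem~1]{MSA19}. These ask that the adjoint system be observable, that
certain input gains neither vanish nor tie in a way that makes the active set
ambiguous, and that a transversality relation hold. Malyuta and \Ac{} added
running costs, overlapping cones and state constraints active at discrete
times, again under four such conditions \cite{MA19}. Some of the conditions may
be checkable only after the problem is solved, and a pair of mirror-image
thrusters can already violate them.

Later results keep hypotheses of a similar kind. Harris treats disconnected
input sets exactly for normal systems and by approximation otherwise
\cite{H21}. Normality-type assumptions also underlie the results on actuator
scheduling in \cite{ISK21} and on discrete-valued inputs in \cite{APH25}. Yang
and Liu augment the convex hull relaxation and prove it exact for input sets
with a special property, approximating the other sets \cite{YL24}. Annular
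input sets are covered under controllability hypotheses in \cite{KHJ21,UGC26}.
In discrete time, a random perturbation of the dynamics confines the violations
of an annular constraint to a few nodes \cite{LEA24}. Rounding needs no
normality, but leaves an error proportional to the mesh size \cite{SBD12}.

A separate line of work concerns existence. Without state constraints or
nonlinear state running costs, Lyapunov's convexity theorem shows that some
admissible input attains the relaxed cost \cite{N63}. Under analyticity
hypotheses this input can be taken piecewise analytic \cite{HH68}. These facts
do not supply a convex program that returns such an input. The idea of
selecting one with an extra linear functional goes back to Markov's moment
problem \cite{KN77}. The closest result to ours is due to Bressan, Mazzola and
Nguyen \cite{BMN16}: for given endpoints, a Baire-generic functional from an
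infinite-dimensional space selects a bang-bang input. See also \cite{DW23}.

Our main contribution is to remove all four conditions from
\cite[Theorem~1]{MSA19} by means of a selecting functional that is explicit and
independent of the boundary data. The dynamics and the input sets are not
perturbed, and no optimality is lost. The result also covers overlapping cones,
a minimum number of active inputs and, with a generic polynomial weight, other
norms and time-varying dynamics. Finally, we prove a polynomial bound on the
bit complexity of the continuous-time problem itself.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:lcvx} states
the results. Section~\ref{sec:mp} derives the optimality condition on which the
exactness proof in Section~\ref{sec:proof} rests. Section~\ref{sec:complexity}
proves the complexity result and Section~\ref{sec:example} solves a degenerate
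example. Sections~\ref{sec:future} and~\ref{sec:conclusion} list open questions
and conclude.

\emph{Notation}: $\Pi_i y$ is the point of the cone $\cU_i$ closest to $y$ in
the 2-norm, $\mathbf 1$ is a vector of ones, and $D=d/dt$. Null sets are
Lebesgue null. Inputs are measurable, and input constraints are required almost
everywhere (a.e.). A set is semialgebraic if it is a finite Boolean combination
of sets given by real polynomial inequalities, and a map is semialgebraic if
its graph is.

\section{Problem Statement}\label{sec:problem}

We study the following extension of the problem in \cite{MSA19}.

\medskip\noindent\textbf{Problem $\cO$.}
\begin{align}
\min_{u_i,\gamma_i,t_f}\ & m(t_f,x(t_f))+\int_0^{t_f}\Big(\ell(x)
 +\sum_{i=1}^M\zeta_i\|u_i\|\Big)dt\quad\text{s.t.}\tag{$\cO$.a}\\
&\dot x=A(t)x+B(t)\textstyle\sum_{i=1}^Mu_i+w(t),\quad x(0)=x_0,
 \tag{$\cO$.b}\label{Ob}\\
&\gamma_i\rho_1^i\le\|u_i\|\le\gamma_i\rho_2^i,\quad u_i\in\cU_i,
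 \quad i=1,\dots,M,\tag{$\cO$.c}\label{Oc}\\
&\gamma\in\{0,1\}^M,\quad L\le\mathbf 1\T\gamma\le K,\tag{$\cO$.d}\label{Od}\\
&x(t)\in\cX,\quad x(t_f)\in\cX_f(t_f).\tag{$\cO$.e}\label{Oe}
\end{align}
Here $x(t)\in\R^n$ and $u_i(t)\in\R^{n_u}$. The coefficients $A,B,w$ are Borel
measurable and locally integrable on $[0,\infty)$. The functions $m(t,\cdot)$
and $\ell$ are finite and convex, and the sets $\cX$ and $\cX_f(t)$ are closed
and convex. We have $\zeta_i\ge0$, $0<\rho_1^i\le\rho_2^i$, and integers
$0\le L\le K\le M$. The norm $\|\cdot\|$ is semialgebraic, which includes
polyhedral norms and $p$-norms with rational $p$. The pointing sets are
arbitrary non-zero polyhedral cones,
\[
\cU_i=\{N_ia:a\ge0\},
\]
where $N_i$ has distinct columns of unit norm.

Let $F_i$ count the linearly independent sets of columns of $N_i$, including
the empty set, and put $F=\sum_iF_i$. For ray cones $F=2M$. For fixed $n_u$,
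the number $F$ is polynomial in the total number of columns.

Let $\cX^\circ$ be the open set of points that have a neighbourhood contained
in $\cX$ on which $\ell$ is affine. A \emph{slope} is the gradient of $\ell$ on
an open ball where $\ell$ is affine. Each ball contains a rational point, so
there are at most countably many slopes.

The problem of \cite{MSA19} has constant coefficients, the 2-norm, common norm
bounds, $L=0$, $\zeta_i=0$, $\ell=0$ and $\cX=\R^n$. In particular, it has
$\cX^\circ=\R^n$.

\section{Lossless Convexification}\label{sec:lcvx}

This section describes a two-stage method and states our main result,
Theorem~\ref{thm:lti}, followed by its time-varying and algorithmic
counterparts. The first stage is a relaxation.

\medskip\noindent\textbf{Problem $\cR$.}
\begin{align}
\min_{u_i,\sigma_i,\gamma_i,a_i,t_f}\ & J=m(t_f,x(t_f))+\int_0^{t_f}\Big(\ell(x)
 +\sum_{i=1}^M\zeta_i\sigma_i\Big)dt
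 \quad\text{s.t. \eqref{Ob}, \eqref{Oe},}\tag{$\cR$.a}\\
&\gamma_i\rho_1^i\le\sigma_i\le\gamma_i\rho_2^i,\quad\|u_i\|\le\sigma_i,
 \quad u_i=N_ia_i,\quad a_i\ge0,\tag{$\cR$.b}\label{Rb}\\
&\sigma_i\le\mathbf 1\T a_i,\quad i=1,\dots,M,\tag{$\cR$.c}\label{Rc}\\
&\gamma\in[0,1]^M,\quad L\le\mathbf 1\T\gamma\le K.\tag{$\cR$.d}\label{Rd}
\end{align}
This is the relaxation of \cite{MSA19,MA19} with the added linear constraint
\eqref{Rc}, which matters when inputs can be forced on. As in those papers, the
problem is convex for each $t_f$, and a free final time calls for a scalar
search. A feasible point of Problem~$\cO$ is feasible for Problem~$\cR$, at the
same cost, with $\sigma_i=\|u_i\|$. Indeed, \eqref{Rc} is then the triangle
inequality. Hence the optimal costs satisfy $J_\cR^*\le J_\cO^*$.

\begin{assumption}\label{ass}
Problem~$\cR$ has a solution. We fix an optimal final time $T>0$.
\end{assumption}

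Write $v=(u_i,\sigma_i,\gamma_i)_{i=1}^M$. Let $\cV$ be the set of $v$ that
satisfy \eqref{Rb}--\eqref{Rd} for some $a_i$, and let $\cV_i$ be the set of
$(u_i,\sigma_i)$ allowed by \eqref{Rb}--\eqref{Rc} when $\gamma_i=1$. These
sets are compact, convex and semialgebraic, and \eqref{Rb}--\eqref{Rc} say that
$(u_i,\sigma_i)\in\gamma_i\cV_i$. A \emph{relaxed input} is a measurable
function with values in $\cV$.

Choose $d\in\R^{n_u}$ such that, for every $i$,
\begin{align}
|d\T u|&\le1/4&&\text{whenever }\|u\|\le\rho_2^i,\label{dsmall}\\
d\T\nu&\ne d\T\nu'&&\text{for distinct columns }\nu,\nu'\text{ of }N_i.
\label{dsep}
\end{align}
Any small vector outside finitely many hyperplanes will do. Define
\[
\theta(v)=\sum_{i=1}^M\big(i\,\gamma_i+d\T u_i\big).
\]
Given a continuous \emph{weight} $\varphi:[0,\infty)\to\R$, the second stage is
the following convex selection problem.

\medskip\noindent\textbf{Problem $\cS$.}
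\[
\min\int_0^T\varphi(t)\,\theta(v(t))\,dt\quad
\text{s.t. the constraints of Problem~$\cR$},\quad t_f=T,\quad J\le J_\cR^*.
\]

\begin{theorem}\label{thm:lti}
Let $A$ and $B$ be constant and let the norm be the 2-norm. Let $\mu_0$ and
$\omega$ be the largest absolute real part and the largest absolute imaginary
part of the eigenvalues of $A$. Take $\varphi(t)=e^{\mu t}$ with any
$\mu>8\mu_0$. Then Problem~$\cS$ has a solution, and every solution has the
following properties.
\begin{enumerate}
\item[(a)] For a.e.\ $t$ with $x(t)\in\cX^\circ$, the vector $\gamma(t)$ is
binary and $\|u_i(t)\|=\sigma_i(t)$ for all $i$.
\item[(b)] If $x(t)\in\cX^\circ$ a.e., the solution is globally optimal for
Problem~$\cO$. This is always so when $\cX=\R^n$ and $\ell$ is affine.
\item[(c)] If $\cX=\R^n$ and $\ell$ is affine, then $\gamma$ agrees a.e.\ with
a step function, the same for all solutions, whose number of switching times is
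at most
\[
N_{\rm sw}=2F^2\binom{n+5}{4}\Big(1+\frac{4\omega T}{\pi}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ltv}
For the general data of Section~\ref{sec:problem} and almost every polynomial
$\varphi$ of degree at most $n$, Problem~$\cS$ has a solution and every
solution has properties (a) and (b). The exceptional null set of polynomials is
independent of $x_0$, $w$, $m$, $\cX$, $\cX_f$, $T$, $L$ and $K$. For every
$n\ge1$, the statement is false with degree at most $n-1$.
\end{theorem}

\begin{corollary}\label{cor}
If $L=0$ and $\varphi>0$ on $[0,T]$, both theorems remain valid with $d=0$ and
with \eqref{Rc} deleted. In addition, $\|u_i\|=\rho_2^i\gamma_i$ a.e. In
particular, consider the problem and the relaxation of \cite{MSA19}, with none
of Assumptions~1--3 and Conditions~1--4 of that paper. Among the relaxed
solutions with final time $T$, every one that minimizes
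\[
\sum_{i=1}^Mi\int_0^Te^{\mu t}\gamma_i(t)\,dt,\qquad\mu>8\mu_0,
\]
is bang-bang, has at most $N_{\rm sw}$ switching times, and is globally optimal
for the mixed-integer problem.
\end{corollary}

The last result concerns computation in the Turing model. Call an instance
\emph{rational} if $A,B,w$ are constant, the norm is the 2-norm, $L=0$,
$\ell=0$, $\cX=\R^n$, the final time $T$ is prescribed,
\[
m=c\T x+\tfrac12\|E_mx-e_m\|_2^2,\qquad\cX_f=\{x:E_fx=e_f\},
\]
and all data are rational. The cones are then given by rational generators,
which need not be normalized.

\begin{theorem}\label{thm:poly}
For a feasible rational instance of bit length $S_0$ and a tolerance
$\varepsilon=2^{-k}$, $k\ge1$, let $S=S_0+F+\|A\|_2T+k$.
\begin{enumerate}
\item[(a)] An input in closed form can be computed in time polynomial in $S$
that satisfies \eqref{Oc}--\eqref{Od} at every time, has polynomially many
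switching times, costs at most $J_\cO^*+\varepsilon$, and gives
$\|E_fx(T)-e_f\|_2\le\varepsilon$.
\item[(b)] Unless $\mathcal P=\mathcal{NP}$, the value $J_\cO^*$ cannot be
approximated within $\varepsilon$ in time polynomial in $S_0+F+k$ alone. This
holds even for instances that satisfy Conditions~1--4 of \cite{MSA19}.
\end{enumerate}
\end{theorem}

\subsection{Discussion of the Hypotheses and Special Cases}

Assumption~\ref{ass} is implicit in any statement about the relaxed solution.
For a prescribed final time it amounts to feasibility. The only other
requirement of Theorem~\ref{thm:lti} for $L=0$ is an eigenvalue bound. For
chains of integrators, and for the rotating-frame docking model of
\cite{MSA19}, we have $\mu_0=0$. Every $\mu>0$ is then valid for every thruster
layout. Convexity of $\cX_f$ serves only to make the two stages convex and to
give uniqueness in (c); the other conclusions hold for closed terminal sets.

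The second stage cannot be omitted, as Section~\ref{sec:example} shows. Nor can
the restriction to $\cX^\circ$ be removed. Take $\dot x=u-1/2$, $x(0)=0$,
$t_f=1$ and $u\in\{0\}\cup[3/4,1]$. Let either $\cX=\R$ and $\ell(x)=x^2$, or
$\cX=(-\infty,0]$ and $\ell(x)=-x$. Fast switching brings the cost arbitrarily
close to zero, but zero cost requires $u=1/2$. So Problem~$\cO$ has no solution
at all.

For polyhedral $\ell$, property (b) asks only that the state spend zero time on
the boundary of $\cX$ and on the kinks of $\ell$. For strictly convex $\ell$
our theorems add nothing to the conditional guarantees of \cite{MA19}. Those
guarantees are unaffected, since Problem~$\cS$ only chooses among relaxed
solutions.

\section{Asymptotic Maximum Principle}\label{sec:mp}

The constraint $J\le J_\cR^*$ is tight at every feasible point of
Problem~$\cS$. The classical maximum principle may therefore hold with a zero
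multiplier on the objective, in which case it says nothing about $\varphi$.
This section proves a version with a sequence of multipliers, in the spirit of
the sequential multiplier rules of convex programming \cite{T97}.

Given a slope $g$ and $p=(\lambda_0,\alpha)\in\R^{n+1}$, define the adjoint
system and the primer vector $y_p$ by
\begin{equation}\label{adjoint}
\dot\lambda=-A\T\lambda+\alpha g,\quad\lambda(0)=\lambda_0,\qquad
y_p=B\T\lambda,\qquad\xi_p(t)=(y_p(t),\alpha).
\end{equation}
For each $t$, the vector $\xi_p(t)$ is linear in $p$. For $\xi=(y,\alpha)$ and
$s\in\R$, define the Hamiltonian and its \emph{gap} by
\[
H(\xi,s,v)=\sum_{i=1}^M(y\T u_i-\alpha\zeta_i\sigma_i)-s\,\theta(v),\qquad
\Delta(\xi,s,v)=\max_{v'\in\cV}H(\xi,s,v')-H(\xi,s,v).
\]

Let $(x,v)$ solve Problem~$\cS$. Call $I=[t_1,t_2]\subseteq[0,T]$ a \emph{free
interval} with slope $g$ if all trajectories that start at $x(t_1)$ and use
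relaxed inputs stay, during $I$, in one open convex subset of $\cX$ on which
$\ell$ is affine with gradient $g$. By Gronwall's inequality, each $t\in(0,T)$
with $x(t)\in\cX^\circ$ is interior to a free interval. If $\cX=\R^n$ and
$\ell$ is affine, then $[0,T]$ is free.

\begin{lemma}\label{lem:mp}
Problem~$\cS$ has a solution. For every solution $(x,v)$ and every free
interval $I$, there are $p_k\in\R^{n+1}$ with $\|p_k\|_2\to\infty$ and
\begin{equation}\label{gap}
\Delta(\xi_{p_k}(t),\varphi(t),v(t))\to0\quad\text{for a.e. }t\in I.
\end{equation}
\end{lemma}

\begin{proof}
Relaxed inputs form a convex, weak-$*$ sequentially compact subset of
$L^\infty$. Weak-$*$ convergence of inputs gives uniform convergence of states.
The feasible set of Problem~$\cS$ is therefore compact, and it is non-empty by
Assumption~\ref{ass}. The objective is weak-$*$ continuous, so a solution
exists.

For a relaxed input $v'$ on $I$, define $z(v')\in\R^{n+1}$ and $r(v')\in\R$ by
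\[
p\T z(v')=\int_IH(\xi_p,0,v'-v)\,dt\quad\text{for all }p,\qquad
r(v')=\int_I\varphi\,\theta(v'-v)\,dt.
\]
The pairs $(z(v'),r(v'))$ form a compact convex set that contains the origin.
Let $\delta x$ be the change of state caused by using $v'$ instead of $v$ from
time $t_1$, and let $\delta J$ be the change of the running cost over $I$.
Integrating the derivative of $\lambda\T\delta x$ gives
\[
p\T z(v')=\lambda(t_2)\T\delta x(t_2)-\alpha\,\delta J.
\]
The map $p\mapsto(\lambda(t_2),\alpha)$ is invertible. Hence $z(v')$ is the
image of $(\delta x(t_2),\delta J)$ under a fixed invertible linear map.

If $\delta x(t_2)=0$, replacing $v$ by $v'$ on $I$ gives a feasible point of
Problem~$\cR$ with cost $J_\cR^*+\delta J$. This has two consequences. First,
$\delta J\ge0$ for such $v'$, so the origin is not interior to the convex set
$\{z(v')\}$. There is thus $p^0\ne0$ with $(p^0)\T z(v')\le0$ for all $v'$.
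Second, $z(v')=0$ implies $r(v')\ge0$, because $v$ solves Problem~$\cS$.

By the second fact, the set of pairs $(z,r)$ is strictly separated from the
closed ray $\{(0,r):r\le-2^{-k}\}$. The separating functional has a non-zero
coefficient on $r$, since the set contains the origin. After scaling we obtain
$p_k$ such that
\[
p_k\T z(v')-r(v')\le2^{-k}\quad\text{for all }v'.
\]
Adding a positive multiple of $p^0$ to $p_k$ preserves this inequality, so we
may assume $\|p_k\|_2\ge k$. Now let $v'$ be a measurable pointwise maximizer
of $H(\xi_{p_k}(t),\varphi(t),\cdot)$ over $\cV$. The inequality becomes
$\int_I\Delta(\xi_{p_k},\varphi,v)\,dt\le2^{-k}$. The gaps are non-negative and
their sum over $k$ is integrable, which proves \eqref{gap}.
\end{proof}

\section{Lossless Convexification Proof}\label{sec:proof}

The argument has two parts. We first show that a violation of the original
constraints at time $t$ forces $\varphi(t)$ to be a limit of certain threshold
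values. We then show that the weights of Theorems~\ref{thm:lti}
and~\ref{thm:ltv} can be such limits only on a null set.

Adapting the input gains of \cite{MSA19}, put $\Gamma_0=0$ and
\[
\Gamma_i(\xi,s)=\max_{(u,\sigma)\in\cV_i}
\big[(y-sd)\T u-\alpha\zeta_i\sigma\big]-is,\qquad i=1,\dots,M.
\]
The maximum of $H$ over the points of $\cV$ with a given $\gamma$ is
$\sum_i\gamma_i\Gamma_i$. By \eqref{dsmall}, $\Gamma_i+is$ is
$\frac14$-Lipschitz in $s$. So for $0\le j<i\le M$, the difference
$\Gamma_i-\Gamma_j$ decreases in $s$ at a rate of at least $\frac12$. It has a
unique zero $s=f_{ij}(\xi)$, and
\begin{equation}\label{slope}
|s-f_{ij}(\xi)|\le2\,|\Gamma_i(\xi,s)-\Gamma_j(\xi,s)|\quad\text{for all }s.
\end{equation}
For distinct columns $\nu,\nu'$ of the same matrix $N_i$, use \eqref{dsep} to
define
\[
f_{\nu\nu'}(\xi)=\frac{y\T(\nu-\nu')}{d\T(\nu-\nu')}.
\]
We call the finitely many functions $f_{ij}$ and $f_{\nu\nu'}$
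\emph{thresholds}. They are continuous, by \eqref{slope} and the continuity of
the gains. They are semialgebraic, by the Tarski--Seidenberg theorem
\cite{BCR98}.

\begin{lemma}\label{lem:tie}
Let $v_k\in\cV$ and $\Delta(\xi_k,s,v_k)\to0$. Suppose that either
\begin{enumerate}
\item[(i)] all $v_k$ have the same non-binary $\gamma$, or
\item[(ii)] all $v_k$ equal one point $v$ with $\|u_i\|<\sigma_i$ for some $i$.
\end{enumerate}
Then $f(\xi_k)\to s$ for some threshold $f$.
\end{lemma}

\begin{proof}
(i) Let $e_1,\dots,e_M$ be the standard basis and put $e_0=0$. If $\gamma$ has
two fractional entries, let $j<i$ be their indices. If it has only one, let $i$
be its index and take $j=0$; then $\mathbf 1\T\gamma$ is not an integer, so
$L<\mathbf 1\T\gamma<K$. In both cases $\gamma\pm\tau(e_i-e_j)$ satisfies
\eqref{Rd} for some $\tau>0$. Therefore
\[
\Delta(\xi_k,s,v_k)\ge\tau\,|\Gamma_i(\xi_k,s)-\Gamma_j(\xi_k,s)|,
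\]
and \eqref{slope} gives the claim.

(ii) Write $u_i=N_ia_i$ as in \eqref{Rb}--\eqref{Rc}. At least two columns
$\nu,\nu'$ have positive coefficients, since otherwise
$\|u_i\|=\mathbf 1\T a_i\ge\sigma_i$. Moving weight between these columns
preserves $\mathbf 1\T a_i$. For small $\tau>0$ we may thus replace $u_i$ by
$u_i\pm\tau(\nu-\nu')$ without leaving $\cV$. This gives
$\Delta(\xi_k,s,v)\ge\tau|(y_k-sd)\T(\nu-\nu')|$, so
$f_{\nu\nu'}(\xi_k)\to s$.
\end{proof}

\begin{definition}
A weight $\varphi$ is \emph{separating} if, for every slope, every threshold
$f$ and every sequence with $\|p_k\|_2\to\infty$, the following set is null:
\begin{equation}\label{limitset}
\{t\ge0:f(\xi_{p_k}(t))\to\varphi(t)\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:feasible}
If $\varphi$ is separating, every solution of Problem~$\cS$ has properties (a)
and (b) of Theorem~\ref{thm:lti}.
\end{lemma}

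\begin{proof}
Countably many free intervals cover $\{t\in(0,T):x(t)\in\cX^\circ\}$. On each
of them, Lemmas~\ref{lem:mp} and~\ref{lem:tie} place almost every time at which
(a) fails in one of finitely many sets \eqref{limitset}. This proves (a). If
$x(t)\in\cX^\circ$ a.e., then by (a) the solution is feasible for Problem~$\cO$
and has cost $J_\cR^*\le J_\cO^*$ there. This proves (b).
\end{proof}

The exponential weight requires two more lemmas. A \emph{projector of input
$i$} is the orthogonal projector onto the span of one of the $F_i$ linearly
independent sets of columns of $N_i$. For every $y$,
\begin{equation}\label{proj}
\Pi_iy=Py\quad\text{for some projector $P$ of input $i$}.
\end{equation}
To see this, write $\Pi_iy$ as a positive combination of linearly independent
columns. The residual $y-\Pi_iy$ is orthogonal to $\Pi_iy$ and has a
non-positive inner product with every column. It is therefore orthogonal to
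each column used.

\begin{lemma}\label{lem:quartic}
For the 2-norm there are finitely many homogeneous quartic polynomials
$q(\xi,s)$, each with a non-zero coefficient of $s^4$, with the following
property. For every threshold $f$ and every $\xi$, at least one of them
satisfies $q(\xi,f(\xi))=0$. At most $2F^2$ of them are needed for all the
thresholds $f_{ij}$.
\end{lemma}

\begin{proof}
For $f_{\nu\nu'}$ take $q=(s-f_{\nu\nu'}(\xi))^4$. For $f_{ij}$ we compute the
gains. The section of $\cV_i$ at height $\sigma\in[\rho_1^i,\rho_2^i]$ is
$\sigma\mathcal C_i$, where
\[
\mathcal C_i=\{N_ia:a\ge0,\ \mathbf 1\T a\ge1,\ \|N_ia\|_2\le1\}.
\]
This set contains all unit vectors of $\cU_i$. If $\Pi_iy\ne0$, the maximum of
$y\T u$ over $\mathcal C_i$ is therefore $\|\Pi_iy\|_2$. If $\Pi_iy=0$, then
$N_i\T y\le0$, and the maximum is the largest entry of $N_i\T y$. In both cases
it equals $\pm\|Py\|_2$ for a projector of input $i$. Thus at every point
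\[
\Gamma_i=\pm\rho\|P(y-sd)\|_2-\alpha\rho\zeta_i-is
\]
for one of at most $2F_i$ pairs $(\rho,P)$ with $\rho\in\{\rho_1^i,\rho_2^i\}$.
The formula also covers $i=0$, with the single pair $(0,0)$ and $\zeta_0=0$.

Given pairs $(\rho,P)$ for $i$ and $(\rho',P')$ for $j<i$, put
\[
b_0=\alpha(\rho\zeta_i-\rho'\zeta_j)+(i-j)s,\quad
b_1=\rho\|P(y-sd)\|_2,\quad b_2=\rho'\|P'(y-sd)\|_2,
\]
\begin{equation}\label{quartic}
q=\prod_{\pm,\pm}(b_0\pm b_1\pm b_2)=(b_0^2-b_1^2-b_2^2)^2-4b_1^2b_2^2.
\end{equation}
This is a homogeneous quartic in $(\xi,s)$, and one such $q$ vanishes wherever
$\Gamma_i=\Gamma_j$. Its coefficient of $s^4$ is
$\prod(i-j\pm\rho\|Pd\|_2\pm\rho'\|P'd\|_2)$, which is at least $1/16$ by
\eqref{dsmall}. The number of choices is at most
$2F+4\sum_{1\le j<i}F_iF_j\le2F^2$.
\end{proof}

The next estimate is a classical consequence of disconjugacy \cite{C71}.

\begin{lemma}\label{lem:zeros}
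Let $\chi$ be a real monic polynomial of degree $r$ whose roots have imaginary
parts in $[-\Omega,\Omega]$. A real solution $h\not\equiv0$ of $\chi(D)h=0$ has
at most $(r-1)(1+\Omega T/\pi)$ zeros in $[0,T]$.
\end{lemma}

\begin{proof}
Split $[0,T]$ into $1+\lfloor\Omega T/\pi\rfloor$ equal closed intervals, and
consider one with midpoint $t_0$. For $|b|\le\Omega$ the function
$c(t)=\cos b(t-t_0)$ is positive there. As operators,
\[
D-a=e^{at}De^{-at},\qquad(D-a)^2+b^2=e^{at}c^{-1}D\,c^2D\,c^{-1}e^{-at}.
\]
So there are positive functions $w_1,\dots,w_r$ such that $h_0=h$ and
$h_j=D(w_jh_{j-1})$ give $h_r=0$. Since $h$ is analytic, it does not vanish
identically on the interval. Let $j\le r-1$ be the last index with
$h_j\not\equiv0$. Then $w_{j+1}h_j$ is a non-zero constant, so $h_j$ has no
zeros. By Rolle's theorem, $h$ has at most $j$ zeros in the interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
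Let $\chi$ be the characteristic polynomial of $-A$, and let $\mathcal E$ be
the $(n+1)$-dimensional space of real solutions of $\chi(D)Dh=0$. By
\eqref{adjoint}, $\ddot\lambda=-A\T\dot\lambda$, so all entries of $\xi_p$ lie
in $\mathcal E$. Let $\mathcal Q$ be the finite-dimensional space of functions
\[
Q(t,s)=\sum_{j=0}^4h_j(t)s^j,
\]
where $h_j$ is a linear combination of products of $4-j$ members of
$\mathcal E$. For each $q$ in Lemma~\ref{lem:quartic} and each $p$, the
function $Q_{q,p}(t,s)=q(\xi_p(t),s)$ belongs to $\mathcal Q$. It is non-zero
because of its $s^4$ term.

We claim that for every non-zero $Q\in\mathcal Q$ and every $T'>0$,
\begin{equation}\label{count}
\#\{t\in[0,T']:Q(t,e^{\mu t})=0\}\le\binom{n+5}{4}
\Big(1+\frac{4\omega T'}{\pi}\Big).
\end{equation}
Each $h_j(t)e^{j\mu t}$ is a sum of polynomials times exponentials, whose
exponents have real parts within $4\mu_0$ of $j\mu$. These five ranges are
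disjoint because $\mu>8\mu_0$. Hence $Q(t,e^{\mu t})\not\equiv0$. This function
lies in the span of the quartic monomials in $e^{\mu t}$ and a basis of
$\mathcal E$. The span is invariant under $D$ and has dimension at most
$\binom{n+5}{4}$. The eigenvalues of $D$ on it have imaginary parts in
$[-4\omega,4\omega]$. The Cayley--Hamilton theorem and Lemma~\ref{lem:zeros}
now give \eqref{count}.

Next, take any sequence $p_k$ and fix a norm on $\mathcal Q$. Pass to a
subsequence along which $Q_{q,p_k}/\|Q_{q,p_k}\|$ converges to some $Q_q\ne0$
for each of the finitely many $q$. Let $t$ belong to the set \eqref{limitset}.
By Lemma~\ref{lem:quartic}, some $q$ satisfies
$Q_{q,p_k}(t,f(\xi_{p_k}(t)))=0$ for infinitely many $k$ in the subsequence.
In the limit, $Q_q(t,e^{\mu t})=0$. By \eqref{count}, the set \eqref{limitset}
is locally finite. So $\varphi$ is separating, and Lemmas~\ref{lem:mp}
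and~\ref{lem:feasible} give existence, (a) and (b).

It remains to prove (c). The average of two solutions is a solution, so its
$\gamma$ is binary a.e. This forces the two schedules to agree a.e.

To count switches, apply Lemma~\ref{lem:mp} with $I=[0,T]$. By
Lemma~\ref{lem:quartic} and \eqref{count}, for each $k$ the continuous
functions $\Gamma_i(\xi_{p_k}(t),\varphi(t))$, $i=0,\dots,M$, are pairwise
distinct outside at most $N_{\rm sw}$ times. Their order is constant between
those times. A maximizer of $\sum_i\gamma_i\Gamma_i$ under \eqref{Rd} is
obtained by activating the inputs with positive gain and then adding or
removing inputs, in order of gain, until their number lies in $[L,K]$. It
depends only on the order. Hence $H$ has a pointwise maximizer $v_k(t)$ whose
schedule $\gamma^k$ is binary with at most $N_{\rm sw}$ switching times.

Pass to a subsequence along which these times converge and the list of values
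taken by $\gamma^k$ is fixed. We obtain a binary step function $\bar\gamma$
with at most $N_{\rm sw}$ switching times such that, for all but finitely many
$t$, $\gamma^k(t)=\bar\gamma(t)$ for large $k$. For almost every $t$ with
$\gamma(t)\ne\bar\gamma(t)$, the points $(v(t)+v_k(t))/2$ eventually share one
non-binary activation vector. Their gaps are half of those in \eqref{gap}, so
they tend to zero. By Lemma~\ref{lem:tie}(i), such times lie in finitely many
null sets \eqref{limitset}. Thus $\gamma=\bar\gamma$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ltv}]
We show that almost every polynomial of degree at most $n$ is separating. This
property does not involve $x_0,w,m,\cX,\cX_f,T,L,K$, so Lemmas~\ref{lem:mp}
and~\ref{lem:feasible} then give the first two claims. There are countably many
slopes and finitely many thresholds, so we may fix one of each.

For $\tau=(t_0,\dots,t_n)\in[0,\infty)^{n+1}$, consider the continuous
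semialgebraic map
\[
\Phi_\tau:\R^{n+1}\to\R^{n+1},\qquad
\Phi_\tau(p)=\big(f(\xi_p(t_j))\big)_{j=0}^n.
\]
Let $\mathcal A_\tau$ be the set of limits of $\Phi_\tau(p_k)$ along sequences
with $\|p_k\|_2\to\infty$. Such sets of asymptotic values are familiar for
polynomial maps \cite{J02}. The set
\[
\mathcal W=\{(p/\|p\|_2^2,\Phi_\tau(p)):p\ne0\}
\]
is a semialgebraic graph of dimension $n+1$, and
$\{0\}\times\mathcal A_\tau\subseteq\overline{\mathcal W}\setminus\mathcal W$.
Every non-empty semialgebraic set satisfies
$\dim(\overline{\mathcal W}\setminus\mathcal W)<\dim\mathcal W$
\cite[Proposition~2.8.13]{BCR98}. So $\mathcal A_\tau$ lies in a semialgebraic
subset of $\R^{n+1}$ of dimension at most $n$, and is null.

Write $\varphi(\tau)=(\varphi(t_j))_{j=0}^n$. The set of pairs $(\varphi,\tau)$
with $\varphi(\tau)\in\mathcal A_\tau$ is Borel, since it equals
\[
\bigcap_{k\ge1}\ \bigcup_{p\in\mathbb Q^{n+1},\ \|p\|_2>k}
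\big\{(\varphi,\tau):\|\Phi_\tau(p)-\varphi(\tau)\|_2<1/k\big\}.
\]
When the $t_j$ are distinct, $\varphi\mapsto\varphi(\tau)$ is a linear
isomorphism, so the section at $\tau$ is null. By Tonelli's theorem, the
section at $\varphi$ is null for almost every $\varphi$. For any sequence with
$\|p_k\|_2\to\infty$, this section contains the $(n+1)$-fold Cartesian power of
the Borel set \eqref{limitset}. That set is therefore null, as required.

For sharpness, take a chain of $n$ integrators with $M=K=1$, $L=0$,
$\cU_1=[0,\infty)$, $\rho_1^1=3/4$, $\rho_2^1=1$, $\cX=\R^n$, zero cost and
$t_f=1$. Prescribe the terminal state reached by $u=1/2$. This fixes
$\int_0^1\varphi u\,dt$ for every polynomial of degree less than $n$. Since
$\theta(v)\ge(1+d)u$, the point $u=\sigma=\gamma=1/2$ solves Problem~$\cS$
whenever such a polynomial is positive on $[0,1]$. These polynomials form a
non-empty open set, and (a) fails for all of them.
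\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $L=0$ and $d=0$. Take a point that satisfies all constraints of
Problem~$\cR$ except possibly \eqref{Rc}, and replace $(\sigma_i,\gamma_i)$ by
$(\|u_i\|,\|u_i\|/\rho_2^i)$. Neither variable increases, and the new point
satisfies all constraints including \eqref{Rc}. So deleting \eqref{Rc} does not
change the optimal cost at any final time. Since $\varphi>0$, the replacement
strictly lowers the objective of Problem~$\cS$ unless
$\|u_i\|=\sigma_i=\rho_2^i\gamma_i$ a.e. Every solution therefore has this
property, and the solutions with and without \eqref{Rc} coincide. Case (ii) of
Lemma~\ref{lem:tie} then never arises. That case is the only reason for
\eqref{dsep} and the thresholds $f_{\nu\nu'}$, so the preceding proofs apply
with these thresholds omitted.
\end{proof}

\section{Complexity Proof}\label{sec:complexity}

This section proves Theorem~\ref{thm:poly}. Searching over the adjoint vector
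is a classical strategy \cite{N60}, but in a degenerate problem the adjoint
does not determine the input. We add a small polynomial weight, after which it
does, with a stability bound that holds for all instances.

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
Rescale time so that $T=1$. Call a number \emph{moderate} if it is at most
$2^{\operatorname{poly}(S)}$. Each moderate bound below is obtained from the
data by elementary estimates and can be computed in polynomial time.

\emph{Step 1: a polynomial model.} Since $\|e^{At}\|_2\le e^{\|A\|_2}$ on
$[0,1]$, all relaxed inputs give moderate states and $|J|\le C_0$ with $C_0$
moderate. Choose a moderate integer $\kappa$ with
$\kappa^2\varepsilon^2\ge4C_0+2$, and put
\[
J_\kappa=J+\tfrac12\kappa^2\|E_fx(1)-e_f\|_2^2,\qquad
E=\begin{bmatrix}E_m\\\kappa E_f\end{bmatrix},\qquad
e=\begin{bmatrix}e_m\\\kappa e_f\end{bmatrix}.
\]
Truncating the exponential series approximates $x(1)$ by
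$z(v)=z_0+\int_0^1G(t)\sum_iu_i\,dt$, where $z_0$ is rational and $G$ is a
rational polynomial matrix of degree at most $r$. Any uniform accuracy with a
moderate inverse is reached with $r=\operatorname{poly}(S)$. Define
\begin{gather*}
\varphi(t)=\eta(1+t^{r+1}),\qquad
R(v)=\int_0^1\sum_i(\zeta_i\sigma_i+i\varphi\gamma_i)\,dt,\\
\tilde J(v)=c\T z(v)+\tfrac12\|Ez(v)-e\|_2^2+R(v).
\end{gather*}
Choose $r=\operatorname{poly}(S)$ and a rational $\eta>0$ with $1/\eta$ a
moderate integer, so that $|\tilde J-J_\kappa|\le\varepsilon/3$ for all relaxed
inputs.

Let $v^*$ minimize $\tilde J$ over relaxed inputs; it exists by weak-$*$
compactness. It suffices to find $v$ that satisfies \eqref{Oc}--\eqref{Od},
$\sigma_i=\|u_i\|_2$ and
\begin{equation}\label{goal}
\tilde J(v)\le\tilde J(v^*)+\varepsilon/3.
\end{equation}
Indeed, then $J_\kappa(v)\le\min J_\kappa+\varepsilon\le J_\cO^*+\varepsilon$.
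This bounds the cost. It also bounds the penalty term by $2C_0+1$, so the
terminal error is at most $\varepsilon$.

\emph{Step 2: the dual function.} Put
\[
\mathcal L(v,\beta)=c\T z(v)+\beta\T(Ez(v)-e)+R(v),\qquad
\Psi(\beta)=\tfrac12\|\beta\|_2^2-\min_v\mathcal L(v,\beta).
\]
The function $\Psi$ is convex. The vector $\beta^*=Ez(v^*)-e$ has moderate
norm, and first-order optimality says that $v^*$ minimizes
$\mathcal L(\cdot,\beta^*)$. Consequently
\begin{equation}\label{growth}
\Psi(\beta)\ge\tfrac12\|\beta\|_2^2-\mathcal L(v^*,\beta)
=\Psi(\beta^*)+\tfrac12\|\beta-\beta^*\|_2^2.
\end{equation}

Minimizing $\mathcal L(\cdot,\beta)$ means maximizing
$\sum_i(y_\beta\T u_i-\zeta_i\sigma_i-i\varphi\gamma_i)$ pointwise, where
$y_\beta(t)=-G(t)\T(c+E\T\beta)$. Put $\hat\Gamma_0=0$ and
\[
\hat\Gamma_i=\rho_2^i\big(\|\Pi_iy_\beta\|_2-\zeta_i\big)-i\varphi.
\]
Define $v_\beta$ by the following rule. Activate the inputs with
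$\hat\Gamma_i>0$. If there are more than $K$, keep the $K$ with the largest
gains, breaking ties by index. For an active input set
\begin{equation}\label{rule}
\gamma_i=1,\qquad\sigma_i=\rho_2^i,\qquad
u_i=\rho_2^i\,\Pi_iy_\beta/\|\Pi_iy_\beta\|_2,
\end{equation}
and set the variables of the other inputs to zero. Active inputs satisfy
$\|\Pi_iy_\beta\|_2\ge\eta/\rho_2^i$, so the rule is well defined. It meets
\eqref{Oc}--\eqref{Od} at every time.

On $\cV$, the $i$-th term of the sum being maximized is at most
$\gamma_i\max\{\hat\Gamma_i,-i\varphi\}$. When $\hat\Gamma_i>0$, equality holds
only if $(u_i,\sigma_i)$ is $\gamma_i$ times the pair in \eqref{rule}. Hence
$v_\beta(t)$ is a maximizer, and it is the only one when
$\hat\Gamma_0,\dots,\hat\Gamma_M$ are distinct.

\emph{Step 3: minimizing $\Psi$.} By \eqref{proj}, each difference of two gains
is at each time, up to sign, a factor of a product \eqref{quartic}, formed with
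$d=0$, $\alpha=1$, $s=\varphi(t)$, $y=y_\beta(t)$ and the upper norm bounds.
These products are at most $F^2$ polynomials $Q(t)$. Since $y_\beta$ has degree
at most $r$, each $Q$ has degree $4r+4$ and leading coefficient at least
$\eta^4$.

Let $\beta$ be rational. The projectors are rational, and so are the
polynomials $Q$. A set of columns gives a valid projector in \eqref{proj} if
$Py$ has non-negative coefficients in those columns and $N_i\T(y-Py)\le0$, and
some set always passes this test. The test depends on the signs of rational
linear forms in $y$. Split $[0,1]$ at the real roots of all $Q$ and of all
these forms evaluated at $y_\beta(t)$, ignoring forms that vanish identically.
Root isolation and sign determination for rational univariate polynomials take
polynomial time \cite{BPR06}. On each piece the projectors and the active set
are constant, and they are found at a rational sample point. In particular,
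$v_\beta$ has polynomially many switching times.

On each piece, the pointwise maximum is a polynomial plus terms
$\rho_2^i\sqrt{h(t)}$, where $h=\|Py_\beta\|_2^2\ge(\eta/\rho_2^i)^2$ is a
polynomial. Split further where $h$ crosses the levels $4^j/3$, for the
polynomially many relevant integers $j$. Where $4^j/3\le h\le4^{j+1}/3$, we
have $|4^{-j}h-1|\le2/3$. The binomial series for
$\sqrt h=2^j(1+(4^{-j}h-1))^{1/2}$ then converges geometrically. Truncate this
series, round the breakpoints and integrate the polynomials exactly. This
evaluates $\Psi(\beta)$ within $2^{-b}$ in time polynomial in $S$, $b$ and the
bit length of $\beta$.

A convex function with such an evaluation procedure can be minimized over a
ball, to accuracy $\delta$, in time polynomial in the size of the data and in
$\log(1/\delta)$ \cite[Theorem~4.3.13]{GLS88}. Use a ball of moderate radius
that exceeds $\|\beta^*\|_2+1$. By \eqref{growth}, we obtain a rational $\beta$
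with $\|\beta-\beta^*\|_2\le\tau$ in time polynomial in $S$ and $\log(1/\tau)$.

\emph{Step 4: stability.} Let $\tau\le1$. Passing from $\beta^*$ to $\beta$
changes each $\Pi_iy_\beta$ and each gain by at most $C_1\tau$, with $C_1$
moderate. Call $t$ bad if two of $\hat\Gamma_0,\dots,\hat\Gamma_M$, evaluated
at $\beta^*$, differ by at most $2C_1\tau$. At a bad time, one of the
polynomials $Q$ formed at $\beta^*$ has one factor of size at most $2C_1\tau$
and three moderate factors. So $|Q(t)|\le C_2\tau$ with $C_2$ moderate.
Factoring $Q$ over $\mathbb C$ shows that $t$ is within
$(C_2\tau/\eta^4)^{1/(4r+4)}$ of a root. The bad times therefore have measure
at most
\begin{equation}\label{bad}
2F^2(4r+4)\,(C_2\tau/\eta^4)^{1/(4r+4)}.
\end{equation}

At almost every other time, $v^*=v_{\beta^*}$, and $v_\beta$ has the same
active set. By \eqref{rule}, their active inputs differ by at most
$2(\rho_2^i)^2C_1\tau/\eta$. Finally, $\tilde J$ is Lipschitz on relaxed inputs
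in the $L^1$ norm, with a moderate constant. In view of \eqref{bad} and
$r=\operatorname{poly}(S)$, a choice with
$\log(1/\tau)=\operatorname{poly}(S)$ gives \eqref{goal} for $v=v_\beta$. The
algorithm returns the polynomials $y_\beta$ and $\varphi$, which define this
input.
\end{proof}

For part (b) we encode a combinatorial problem in widely separated frequencies.
Hardness proofs of this kind appear in \cite{P84,BDJB10}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
It is $\mathcal{NP}$-hard to decide whether a simple graph with vertices
$1,\dots,V$ and $W\ge1$ edges has a cut with at least $C$ edges. Put $N=16W$
and
\[
\psi(t)=\frac12-C+\sum_{\text{edges }ij}\frac{1-\cos(N^it)\cos(N^jt)}{2}.
\]
The sum is affine in each cosine, so it never exceeds the maximum cut. If there
is no cut of size $C$ or more, then $\psi<0$.

Otherwise, let $b\in\{0,1\}^V$ describe such a cut, and put
$t_0=\pi\sum_ib_iN^{-i}\in[0,1/2]$. Since $N$ is even, $N^it_0$ is within
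$\pi/(N-1)$ of $\pi b_i$ modulo $2\pi$. Hence
$\psi(t_0)\ge\frac12-W\pi/(N-1)\ge\frac14$. As $|\dot\psi|\le WN^V$, we get
$\int_0^1\max\{\psi,0\}\,dt\ge1/(32WN^V)$.

The function $\psi$ is a constant plus cosines with the distinct frequencies
$N^i\pm N^j$, $i>j$. Let $A$ be block diagonal, with a $1\times1$ zero block
and one $2\times2$ rotation generator for each frequency. Let the column $B$
have a one in the first entry of each block and zeros elsewhere. Then $(A,B)$
is controllable, and $\psi(t)=-c\T e^{At}B$ for a rational $c\ne0$. Take
$M=K=1$, $\cU_1=[0,\infty)$, $\rho_1^1=1/2$, $\rho_2^1=1$, $x_0=w=0$, $T=1$,
the cost $c\T x(1)$ and a free terminal state. The instance has polynomial bit
length, $F=2$, and
\[
J_\cO^*=-\int_0^1\max\{\psi,0\}\,dt.
\]
Polynomially many digits of this value decide the cut problem.

It remains to check the conditions of \cite{MSA19}. Condition~1 is
controllability. Condition~2(a) holds because a non-zero scalar primer vector
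has finitely many zeros. Condition~3 is vacuous for one input. Condition~4
holds because $c\ne0$ and the only terminal constraint is $t_f=1$.
\end{proof}

\section{Example}\label{sec:example}

This section solves a degenerate problem in closed form. A planar vehicle obeys
$\ddot r=u_1+u_2$ and starts at rest at the origin. Its two inputs point along
$(3/5,4/5)$ and $(-3/5,4/5)$, with norm bounds $4$ and $5$, $L=0$ and $K=1$. It
must reach $r=(0,32)$ with zero horizontal velocity in minimum time.

In Problem~$\cR$ the vertical acceleration is at most $4$, so $t_f\ge4$.
Equality requires $\gamma_1+\gamma_2=1$ and $\|u_i\|_2=5\gamma_i$. The
horizontal acceleration is then $3(1-2\gamma_2)$, and the horizontal terminal
conditions become
\begin{equation}\label{moments}
\int_0^4\gamma_2\,dt=2,\qquad\int_0^4t\gamma_2\,dt=4.
\end{equation}
Thus $T=4$, and $\gamma_1=\gamma_2=1/2$ is a relaxed solution. It runs both
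inputs at norm $5/2$, so it violates the norm lower bound and the activation
limit at all times. The primer vector is vertical and the two gains of
\cite{MSA19} are tied throughout, so Condition~3 of that paper fails.

Here $\mu_0=0$, so take any $\mu>0$ and $d=0$. Up to a constant, Problem~$\cS$
minimizes $\int_0^4e^{\mu t}\gamma_2\,dt$ subject to \eqref{moments}. Let $l$
be the affine function that agrees with $e^{\mu t}$ at $t=1$ and $t=3$. By
\eqref{moments}, we may replace the weight by $e^{\mu t}-l(t)$. This function
is negative on $(1,3)$ and positive outside $[1,3]$. The indicator of $[1,3]$
satisfies \eqref{moments}, so it is the unique minimizer. The method returns
input~1 on $[0,1)$, input~2 on $[1,3]$ and input~1 on $(3,4]$, all at full
norm. This schedule is feasible for Problem~$\cO$ and attains the minimum time.

\section{Future Work}\label{sec:future}

Three questions remain. The bound $N_{\rm sw}$ is unlikely to be sharp, and the
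true worst-case number of switches is of interest for actuator wear.
Theorem~\ref{thm:poly} uses the ellipsoid method, and we have not tested a
practical implementation. In particular, our results do not assert exactness of
a fixed-grid discretization of Problem~$\cS$. Finally, the selected schedule
may contain short pulses, so minimum dwell times need a separate treatment.

\section{Conclusion}\label{sec:conclusion}

Degeneracy does not prevent lossless convexification for semi-continuous
inputs. One additional convex problem, with a weight chosen independently of
the boundary data, selects a global optimum of the mixed-integer problem from
the relaxed optimal set. No observability, normality or transversality
condition is needed. For rational instances, the same idea gives exactly
admissible inputs in time polynomial in the data size, $F$, $\|A\|_2T$ and the
number of digits of accuracy.

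\begin{thebibliography}{99}\small
\bibitem{AP07} B.~\Ac{} and S.~R. Ploen, ``Convex programming approach to
powered descent guidance for Mars landing,'' \emph{J. Guid. Control Dyn.},
vol.~30, 2007.
\bibitem{AB11} B.~\Ac{} and L.~Blackmore, ``Lossless convexification of a class
of optimal control problems with non-convex control constraints,''
\emph{Automatica}, vol.~47, 2011.
\bibitem{MSA19} D.~Malyuta, M.~Szmuk, and B.~\Ac, ``Lossless convexification of
non-convex optimal control problems with disjoint semi-continuous inputs,''
arXiv:1902.02726, 2019.
\bibitem{MA19} D.~Malyuta and B.~\Ac, ``Lossless convexification of optimal
control problems with semi-continuous inputs,'' arXiv:1911.09013, 2019.
\bibitem{H21} M.~W. Harris, ``Optimal control on disconnected sets using
extreme point relaxations and normality approximations,'' \emph{IEEE Trans.
Autom. Control}, vol.~66, 2021.
\bibitem{ISK21} T.~Ikeda, K.~Sakurama, and K.~Kashima, ``Multiple sparsity
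constrained control node scheduling with application to rebalancing of mobility
networks,'' arXiv:2108.12624, 2021.
\bibitem{APH25} F.~Arenas-Uribe, H.~A. Poonawala, and J.~B. Hoagg, ``Geometric
conditions for lossless convexification in linear optimal control with
discrete-valued inputs: Real-time implementation for spacecraft rendezvous,''
arXiv:2511.07711, 2025.
\bibitem{YL24} R.~Yang and X.~Liu, ``Convex hull relaxation of optimal control
problems with general nonconvex control constraints,'' \emph{IEEE Trans. Autom.
Control}, vol.~69, 2024.
\bibitem{KHJ21} S.~Kunhippurayil, M.~W. Harris, and O.~Jansson, ``Lossless
convexification of optimal control problems with annular control constraints,''
\emph{Automatica}, vol.~133, 2021.
\bibitem{UGC26} V.~Upadhyay, S.~Ganguly, and D.~Chatterjee, ``Exact solutions
to a class of constrained optimal control problems via lossless convexification
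for digital control,'' arXiv:2607.12109, 2026.
\bibitem{LEA24} D.~Luo, K.~Echigo, and B.~\Ac, ``Revisiting lossless
convexification: Theoretical guarantees for discrete-time optimal control
problems,'' arXiv:2410.09748, 2024.
\bibitem{SBD12} S.~Sager, H.~G. Bock, and M.~Diehl, ``The integer approximation
error in mixed-integer optimal control,'' \emph{Math. Program.}, vol.~133,
2012.
\bibitem{N63} L.~W. Neustadt, ``The existence of optimal controls in the
absence of convexity conditions,'' \emph{J. Math. Anal. Appl.}, vol.~7, 1963.
\bibitem{HH68} H.~Halkin and E.~C. Hendricks, ``Subintegrals of set-valued
functions with semianalytic graphs,'' \emph{Proc. Natl. Acad. Sci. USA},
vol.~59, 1968.
\bibitem{KN77} M.~G. Krein and A.~A. Nudel'man, \emph{The Markov Moment Problem
and Extremal Problems}. AMS, 1977.
\bibitem{BMN16} A.~Bressan, M.~Mazzola, and K.~T. Nguyen, ``The bang-bang
theorem via Baire category. A dual approach,'' \emph{NoDEA Nonlinear Differ.
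Equ. Appl.}, vol.~23, 2016.
\bibitem{DW23} A.~Dom\'inguez Corella and G.~Wachsmuth, ``Stability and
genericity of bang-bang controls in affine problems,'' arXiv:2307.05418, 2023.
\bibitem{T97} L.~Thibault, ``Sequential convex subdifferential calculus and
sequential Lagrange multipliers,'' \emph{SIAM J. Control Optim.}, vol.~35,
1997.
\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic
Geometry}. Springer, 1998.
\bibitem{C71} W.~A. Coppel, \emph{Disconjugacy}. Springer, 1971.
\bibitem{J02} Z.~Jelonek, ``Geometry of real polynomial mappings,''
\emph{Math. Z.}, vol.~239, 2002.
\bibitem{N60} L.~W. Neustadt, ``Synthesizing time optimal control systems,''
\emph{J. Math. Anal. Appl.}, vol.~1, 1960.
\bibitem{BPR06} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real
Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric
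Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{P84} D.~A. Plaisted, ``New NP-hard and NP-complete polynomial and
integer divisibility problems,'' \emph{Theor. Comput. Sci.}, vol.~31, 1984.
\bibitem{BDJB10} P.~C. Bell, J.-C. Delvenne, R.~M. Jungers, and V.~D. Blondel,
``The continuous Skolem-Pisot problem,'' \emph{Theor. Comput. Sci.}, vol.~411,
2010.
\end{thebibliography}

\end{document}
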